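# Quadratic bottleneck knapsack problems with random exponentially growing weights

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the complexity of the quadratic bottleneck knapsack problem (QBKP) depends on its weights when the cost matrix and the capacity are arbitrary. Fix rationals $\rho>1$ and $\sigma>0$, and let the $j$th weight be an integer between $\lceil\rho^j\rceil$ and $\lceil(1+\sigma)\rho^j\rceil$. For $\rho<2$, some such sequences give an NP-hard problem. However, if the weights are drawn independently and uniformly, then with probability one a simple deterministic algorithm solves every instance with $n$ items in $n^{O(\log n)}$ time, even if the costs are chosen after the weights are seen. For $\rho<2$ the order of the exponent is optimal, assuming the non-uniform exponential time hypothesis. For $\rho>2$ the same algorithm is polynomial with probability one. The analysis rests on a bound for the number of near-optimal independent sets that holds for all graphs simultaneously.

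**Keywords** Quadratic bottleneck · Knapsack problem · Random weights · Isolation lemma · Quasi-polynomial time

## 1 Introduction

Consider items $[n]=\{1,\dots,n\}$ with positive integer weights $w_j$, a cost matrix $Q=(q_{ij})$ and a capacity $c$. Write $w(S)=\sum_{j\in S}w_j$ and assume $0<c\le w([n])$. The *quadratic bottleneck knapsack problem* (QBKP) is

$$
\begin{aligned}
&\text{Minimize} && \max\{q_{ij}: i,j\in S\}\\
&\text{Subject to} && w(S)\ge c,\quad S\subseteq[n].
\end{aligned}
$$

Zhang and Punnen (2011) introduced QBKP and pointed out that its one linear constraint turns an easy problem into an NP-hard one. Their hardness proof uses unit weights, and all their solvable cases restrict $Q$. It is natural to ask which linear constraints cause the difficulty. For an infinite sequence $w=(w_1,w_2,\dots)$, let QBKP$(w)$ be the problem restricted to instances with weights $w_1,\dots,w_n$, where $n$, $Q$ and $c$ are arbitrary.

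The two extremes are simple. Slowly growing weights contain many nearly equal terms, so the hardness of unit weights persists. If the weights are *superincreasing*, meaning that each exceeds the sum of its predecessors, then sets are ordered lexicographically by weight and each threshold can be tested greedily. This needs growth at least like $2^j$. We examine exponential growth with an arbitrary base. Fix rationals $\rho>1$ and $\sigma>0$, and put

$$
J_j=\{\lceil\rho^j\rceil,\ \lceil\rho^j\rceil+1,\ \dots,\ \lceil(1+\sigma)\rho^j\rceil\}.
$$

Call $w$ *admissible* if $w_j\in J_j$ for all $j$, and *random* if the $w_j$ are independent and uniform on these sets. A random sequence is drawn only once. Instances of QBKP$(w)$ may then be designed with full knowledge of it.

In this paper we show that for $1<\rho<2$ some admissible sequences make QBKP$(w)$ NP-hard, while for almost all of them it can be solved in $n^{O(\log n)}$ time. For almost all of them it cannot be solved in $n^{o(\log n)}$ time, unless the non-uniform exponential time hypothesis fails. For $\rho>2$ it is almost surely polynomial, even when $\sigma$ is so large that the weights are not superincreasing. The analysis also gives a fact of independent interest. For fixed $\delta>0$, a single choice of $n$ uniformly random weights of $\delta n$ bits leaves, with high probability, only polynomially many maximum weight independent sets in *every* graph on $[n]$.

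Superincreasing knapsacks have been studied in cryptography (Merkle and Hellman 1978) and in polyhedral theory (Laurent and Sassano 1992; Gupte 2016). The closest probabilistic results are the isolation lemma (Mulmuley et al. 1987) and its extensions in smoothed analysis (Beier and Vöcking 2006; Röglin and Teng 2009). There the combinatorial structure is fixed before the weights are drawn, and no small set of small weight vectors isolates in all set families (Chari et al. 1995; Agrawal et al. 2020). Reinhardt and Allender (2000) handle all graphs by a union bound, using polynomially many independent weight vectors. We have only one vector. It contains about $\frac12n^2\log_2\rho$ random bits, which for $\rho<2$ is fewer than the number of bits in a graph. To our knowledge, no subexponential bound was known for QBKP$(w)$, or for the maximum weight independent set problem, in this setting with $\rho<2$.

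Section 2 contains the hardness results. Section 3 presents the algorithm and treats $\rho>2$. The main counting theorem and the general time bound are proved in Sect. 4. Variations are considered in Sect. 5, and Sect. 6 lists open questions.

Throughout, logarithms are binary and sets are identified with their 0-1 vectors. Constants may depend on $\rho$ and $\sigma$, and polynomial factors in the encoding length of $Q$ and $c$ are suppressed. With $A_1=(2+\sigma)\rho/(\rho-1)$, admissible sequences satisfy

$$
w([j])\le A_1\rho^j,\qquad\text{and also}\qquad |J_j|\ge\sigma\rho^j. \tag{1}
$$

## 2 Computational complexity

The exponential time hypothesis (ETH) says that 3-SAT with $\nu$ clauses cannot be solved in $2^{o(\nu)}$ time. Its *non-uniform* version excludes circuits of size $2^{o(\nu)}$. By the sparsification lemma, counting clauses or variables gives equivalent hypotheses. Under ETH, the maximum independent set problem on $\nu$ vertices has no $2^{o(\nu)}$ time algorithm (Impagliazzo et al. 2001).

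Each of our reductions builds a graph $G$ on a set $V\subseteq[n]$. Put $q_{ij}=1$ if $\{i,j\}$ is an edge or if $i=j\notin V$, and put $q_{ij}=0$ otherwise. The optimal value of QBKP is then zero exactly when $G$ has an independent set of weight at least $c$.

**Observation 1** *Let $0<\delta<1$. If $1\le w_j\le2^{j^{1-\delta}}$ for all $j$, and $w_1,\dots,w_n$ can be computed in time polynomial in $n$, then QBKP$(w)$ is NP-hard.*

*Proof* Take a graph on $\nu$ vertices and a target size $t\le\nu$, and let $n=\lceil(2\nu^2)^{1/\delta}\rceil$. The first $n$ weights lie in at most $2\nu n^{1-\delta}$ intervals of the form $[z,(1+1/\nu)z)$, so one interval contains $\nu$ of them. Place the graph on these items and set $c=tz$. A set of these items has weight at least $c$ exactly when it has at least $t$ elements. □

For exponential growth we offset one weight against several smaller ones. Call $w_j$ *central* if $(1+\sigma/3)\rho^j\le w_j\le(1+2\sigma/3)\rho^j$.

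**Lemma 2** *Let $1<\rho<2$. There are an integer $k$ and a set $E\subseteq[k]$ with the following property for all large $a$. If $w$ is admissible and $w_{a-i}$ is central for each $i\in E$, then*

$$
1+\sum_{i\in E}w_{a-i}+w(Y)\in J_a\qquad\text{for every }Y\subseteq[a-k-1].
$$

*Proof* Choose $k$ with $(1+\sigma/3)(1-\rho^{-k})\ge1$ and $A_1\rho^{-k}\le\sigma/6$. We use the greedy expansion of Rényi (1957). Starting from $1$, for $i=1,\dots,k$ subtract $\rho^{-i}$ whenever the result is nonnegative, and let $E$ contain the indices used. Since $\rho<2$, induction shows that the remainder after step $i$ is at most $\rho^{-i}$. Thus $1-\rho^{-k}\le\sum_{i\in E}\rho^{-i}\le1$. By (1), the integer in the statement lies between $\rho^a$ and $1+(1+5\sigma/6)\rho^a$. □

**Theorem 3** *Let $1<\rho<2$. There is an admissible $w$ for which QBKP$(w)$ is NP-hard and, under ETH, has no $2^{o(n)}$ time algorithm.*

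*Proof* Put $w_j=\lceil(1+\sigma/2)\rho^j\rceil$, except at large multiples $a$ of $k+1$. There put $w_a=1+w(N_a)$, where $N_a=\{a-i:i\in E\}$. This sequence is admissible by Lemma 2, and the sets $N_a$ are pairwise disjoint.

Place a given graph with $\nu$ vertices on the first $\nu$ exceptional indices. Add the union $B$ of their sets $N_a$, and join each $a$ to all of $N_a$. An independent set containing $t$ original vertices has weight at most $w(B)+t$. Equality is reached by adding all available vertices of $B$. Hence the maximum weight is $w(B)$ plus the independence number of the given graph. Finally, $n=O(\nu)$. □

For random weights, relations $w_a=1+w(N_a)$ still occur if $N_a$ may be large. This leaves room for a logarithmic number of disjoint gadgets.

**Theorem 4** *Let $1<\rho<2$ and assume the non-uniform ETH. With probability one, a random $w$ is such that no algorithm solves QBKP$(w)$ in $n^{o(\log n)}$ time, even for symmetric 0-1 cost matrices.*

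*Proof* Choose an integer $g>k$ with $\tau=2^{1-1/g}>\rho$, and an even integer $L\ge4$ with $\tau^{1-2/L}\ge\rho$. *Block* $s$ consists of the indices in $(L^s,L^{s+1}]$. Its *pool* $B_s$ is the set of its indices not divisible by $g$. Its *selectors* are the multiples of $g$ in $(L^{s+1}/2,L^{s+1}]$. A selector $a$ is *usable* if $w_a=1+w(N_a)$ for some $N_a\subseteq B_s$.

We first show that, for large $s$, each selector $a$ is usable with probability at least some constant $p>0$. This is a collision estimate of the kind used by Impagliazzo and Naor (1996). Let $B=B_s\cap[a-k-1]$, and let $Y,Y'$ be independent uniform subsets of $B$. Any $b$ consecutive integers include at least $(1-1/g)b-1$ non-multiples of $g$, and $L^s<2a/L$. Hence $\Pr(Y=Y')=O(\tau^{-(1-2/L)a})=O(\rho^{-a})$. Likewise, the largest element of $Y\triangle Y'$ equals $j$ with probability $O(\tau^{j-a})$. For such $Y,Y'$, at most one value of $w_j$ gives $w(Y)=w(Y')$ once the other weights are fixed. Therefore

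$$
\Pr\big(w(Y)=w(Y')\big)=O(\rho^{-a})+\sum_{j<a}O(\tau^{j-a}\rho^{-j})=O(\rho^{-a}).
$$

Let $Z$ be the number of distinct subset sums of $B$. Given $w$, the collision probability is at least $1/Z$, so Jensen's inequality yields $\mathbb E Z=\Omega(\rho^a)$. Independently of the weights in $B$, all $w_{a-i}$ with $i\in E$ are central with probability at least $4^{-k}$. The indices $a-i$ belong to $B_s$, so in that event Lemma 2 supplies $Z$ values of $w_a$ that make $a$ usable. Since $|J_a|=O(\rho^a)$, the claim follows.

Call a block *good* if at least a fraction $p/2$ of its selectors are usable. Each large block is good with probability at least $p/2$, and different blocks are independent. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely the following holds for all large $\ell$: at least $t=\lfloor p\ell/4\rfloor$ of the blocks $\ell,\dots,2\ell-1$ are good. Since $L\ge4$, each of these has at least $3^\ell$ usable selectors when $\ell$ is large. Fix such a sequence $w$.

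Given a 3-SAT formula with $\nu$ clauses, choose $\ell=O(\sqrt\nu)$ with $t\ell\ge\nu$, and put $n=L^{2\ell}$. Repeating clauses if needed, divide them into $t$ groups of $\ell$ clauses, and give each group its own good block. An *option* for a group picks one literal from each of its clauses, with no two contradictory. Represent the at most $3^\ell$ options by distinct usable selectors of the block.

The graph consists of these selectors and the union $B^*$ of the $t$ pools. Join each selector $a$ to $N_a$. Join two selectors if they lie in the same block or their options contradict each other. An independent set has at most one selector in each block, and each selector weighs exactly one more than the pool vertices it excludes. Thus weight $c=w(B^*)+t$ is attainable exactly when the formula is satisfiable.

The weights, the usable selectors and the sets $N_a$ depend only on $\nu$. They form an advice string of length $n^{O(1)}=2^{O(\sqrt\nu)}$. As $\log^2n=O(\nu)$, an $n^{o(\log n)}$ time algorithm would give circuits of size $2^{o(\nu)}$ for 3-SAT. □

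## 3 An exact algorithm and a polynomially solvable case

### 3.1 The algorithm

For a trial value $z$, let $G_z$ have the vertices $j$ with $q_{jj}\le z$, and join $i$ and $j$ when $\max\{q_{ij},q_{ji}\}>z$. A feasible solution of value at most $z$ is an independent set of $G_z$ of weight at least $c$. Binary search over the costs therefore solves QBKP through $O(\log n)$ maximum weight independent set problems. This is the quadratic threshold algorithm of Zhang and Punnen (2011). We solve its subproblems by elementary breadth-first branch and bound.

**Algorithm 1: The List Algorithm** (input: a graph $G$ on $V\subseteq[n]$)

1. Set $\mathcal L_{n+1}=\{\emptyset\}$.
2. For $j=n,n-1,\dots,1$:
   - Let $\mathcal L$ consist of $\mathcal L_{j+1}$ and all sets $S\cup\{j\}$, $S\in\mathcal L_{j+1}$, that are independent sets of $G$.
   - Set $\mathcal L_j=\{S\in\mathcal L:\ w(S)+w([j-1])\ge\max_{S'\in\mathcal L}w(S')\}$.
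3. Output a member of $\mathcal L_1$.

**Lemma 5** *Let $\alpha_j$ be the maximum weight of an independent set of $G$ contained in $\{j,\dots,n\}$. Then $\mathcal L_j$ consists of the independent sets contained in $\{j,\dots,n\}$ whose weight is at least $\alpha_j-w([j-1])$. In particular, the output is optimal.*

*Proof* Use downward induction. If $S$ is such a set, then $w(S\setminus\{j\})\ge\alpha_{j+1}-w([j])$. Hence $S\setminus\{j\}\in\mathcal L_{j+1}$ and $S\in\mathcal L$. The maximum in Step 2 is therefore $\alpha_j$, and exactly the stated sets are kept. □

The running time is polynomial in $n$ and $\max_j|\mathcal L_j|$. To bound the lists we work in the following setting. Let $m\le n$, $A\ge1$ and $\Delta\ge1$, and let $u_1,\dots,u_m$ be independent integer random weights with

$$
\Pr(u_h=t)\le\frac{A}{\Delta\,\rho^{h}}\qquad\text{for all }h\text{ and }t. \tag{2}
$$

A member of a set family is *near-optimal* if its $u$-weight is within $\Delta$ of the maximum over the family.

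For random $w$ and a given $j$, take $u_h=w_{j-1+h}$, $\Delta=A_1\rho^{j-1}$ and $A=A_1/\sigma$. Then (2) follows from (1). After this shift of indices, every member of $\mathcal L_j$ is a near-optimal independent set of the subgraph induced on $V\cap\{j,\dots,n\}$.

### 3.2 The case $\rho>2$

Here the graph plays no role.

**Lemma 6** *Let $\rho>2$, assume (2), and let $n$ be large. With probability at least $1-n^{-3}$, every family $F\subseteq\{0,1\}^m$ whose $u$-weights pairwise differ by at most $\Delta$ has $n^{O(1)}$ members. The constants depend only on $\rho$ and $A$.*

*Proof* Call $h$ a *branching position* of $x\in F$ if some $x'\in F$ agrees with $x$ above $h$ and differs from it at $h$. Fix $k$ with $(2/\rho)^k\le2^{-7}$.

Suppose $x$ has branching positions $h_1<\dots<h_k$ in $(H,2H]$, with witnesses $x^1,\dots,x^k$. The vector $v_i=x^i-x$ has its last nonzero entry at $h_i$, and $|u\cdot v_i|\le\Delta$. Given the $h_i$, there are at most $4^H\prod_i2^{h_i}$ possible tuples $(v_1,\dots,v_k)$. Exposing the weights in increasing order of index shows that a fixed tuple satisfies these inequalities with probability at most $\prod_i3A\rho^{-h_i}$. So the probability that this occurs for any $F$ and $x$ is at most

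$$
4^H\Big(3A\sum_{h>H}(2/\rho)^h\Big)^k=O(2^{-5H}).
$$

Sum over all integers $H\ge\log n$. With probability at least $1-n^{-3}$, every member of every such $F$ has at most $b=(k+1)\lceil\log n\rceil$ branching positions.

Now generate a member of $F$ from the top position downwards, tossing a fair coin whenever both values are possible. Each member has probability at least $2^{-b}$, so $|F|\le2^b$. □

For $\rho<2$ this fails: the pigeonhole principle gives exponentially many subsets of $[n]$ with the same $w$-weight. We must show that no graph makes many of them near-optimal.

## 4 The number of near-optimal solutions

For $V\subseteq[n]$, put $\Lambda(V)=1+\sum_{h\in V}1/h$. Note that $\Lambda(V)\le2+\ln n$.

**Theorem 7** *For $\rho>1$ and $A\ge1$ there is a constant $C'$ such that the following holds for all large $n$. Under (2), with probability at least $1-n^{-3}$, every graph on every set $V\subseteq[m]$ has at most $n^{C'\Lambda(V)}$ near-optimal independent sets.*

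The proof has two parts. For a fixed set family, many linearly independent near-ties at the optimum are very unlikely. On the other hand, a graph with too many near-optimal sets produces such near-ties in a family with a short description. There are few enough of these families for a union bound.

### 4.1 Three lemmas

A collection of 0-1 vectors *spans* a set $T$ of positions if its projections onto $T$ affinely span $\mathbb R^T$. The first lemma is a multidimensional form of the isolation lemma. Related gap estimates appear in Röglin and Teng (2009).

**Lemma 8** *Fix $\mathcal F\subseteq\{0,1\}^m$ and $T\subseteq[m]$ with $|T|=D\ge1$. Under (2), the near-optimal members of $\mathcal F$ span $T$ with probability at most $(34AD^2)^D\rho^{-\sum_{h\in T}h}$.*

*Proof* Condition on the weights outside $T$. Let $f(z)$ be the maximum weight in $\mathcal F$ when the weights on $T$ are $z\in\mathbb Z^T$. Call $z$ *bad* if the event occurs. For each bad $z$, choose affinely independent projections $y_0,\dots,y_D$ of near-optimal members. For every $y$ in their convex hull and every $z'$,

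$$
f(z')\ge f(z)-\Delta+y\cdot(z'-z). \tag{3}
$$

Let $P_z$ be the set of points of this simplex whose barycentric coordinates are all at least $1/(2D+2)$. It is a copy of the simplex scaled by $1/2$, so its volume is at least $2^{-D}/D!$. All these sets lie in the unit cube. A maximal collection of bad vectors with pairwise disjoint sets $P_z$ thus has at most $2^DD!$ members.

For any bad $z'$, there are a vector $z$ in this collection and a point $y\in P_z\cap P_{z'}$. Let $y_0,\dots,y_D$ be the points chosen for $z$. Add (3) for $y_i$ to the reverse inequality for $y$, obtained by exchanging $z$ and $z'$. This gives

$$
a_i:=(y_i-y)\cdot(z'-z)\le2\Delta.
$$

The barycentric coordinates $\lambda_i$ of $y$ satisfy $\sum_i\lambda_ia_i=0$. Hence $a_i\ge2\Delta-2\Delta/\lambda_i$, and so $|a_i-a_0|\le(4D+4)\Delta\le8D\Delta$.

Given $z$, the $D$ integers $a_i-a_0=(y_i-y_0)\cdot(z'-z)$ determine $z'$, and each has at most $17D\Delta$ possible values. There are therefore at most $2^DD!\,(17D\Delta)^D\le(34D^2\Delta)^D$ bad vectors. Now apply (2). □

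The next lemma says that if a subspace has many 0-1 vectors, then deleting all but a constant fraction of its coordinates can reduce its dimension substantially. The Gaussian step is an unbalanced version of the rounding that Rothvoss (2014) used to reprove the bound of Lovett (2016) for low rank matrices. We write $\operatorname{ent}$ for the binary entropy function.

**Lemma 9** *For each $\epsilon\in(0,1)$ there is $\gamma\in(0,\frac12]$ with the following property. Let $U\subseteq\mathbb R^N$ be a subspace of dimension $r$ containing the all-ones vector. Then there is $Y'\subseteq[N]$ with $|Y'|\ge\gamma N$ such that $U$ contains at most $\gamma^{-2}2^{\epsilon r+k}$ 0-1 vectors, where $k=\dim\{f\in U:f|_{Y'}=0\}$.*

*Proof* Choose $\alpha\in(0,\frac14]$ with $8\operatorname{ent}(2\alpha)\le\epsilon/2$. Put $\theta=\sqrt{\epsilon/8}$ and choose $s>0$ with $e^{-2s\theta}\le\alpha/2$. Let $\Psi$ be the upper tail function of the standard normal distribution, $p=\Psi(s)$ and $\gamma=p/16$.

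It suffices to count the set $P$ of $\pm1$ vectors in $U$. Take a basis $\phi_1,\dots,\phi_r$ of $U$ that is orthonormal for the uniform probability measure on $[N]$, and let $a_y=(\phi_1(y),\dots,\phi_r(y))\ne0$. Each $f\in P$ has the form $f(y)=a_y\cdot b_f$ with $\|b_f\|=1$. The mean of $\|a_y\|^2$ is $r$, so $Y_0=\{y:\|a_y\|^2\le2r\}$ has at least $N/2$ elements.

For $g\in\mathbb R^r$, let $Y_g=\{y\in Y_0:|a_y\cdot g|\ge s\|a_y\|\}$. Say that $f$ *agrees* at $y\in Y_g$ if $f(y)$ is the sign of $a_y\cdot g$, and *disagrees* otherwise. Put

$$
X_f(g)=\frac{\#\text{agreements}-\alpha^{-1}\,\#\text{disagreements}}{|Y_0|}\le1.
$$

First let $g$ be normal with identity covariance and mean $tb_f$, where $t=\sqrt{\epsilon r}/2$. For $y\in Y_0$, the variable $f(y)\,a_y\cdot g/\|a_y\|$ is normal with variance one and mean $\mu=t/\|a_y\|\ge\theta$. Agreement has probability $\Psi(s-\mu)\ge p$. Disagreement has probability

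$$
\Psi(s+\mu)\le e^{-2s\mu}\,\Psi(s-\mu)\le\tfrac\alpha2\,\Psi(s-\mu).
$$

Thus $\mathbb EX_f\ge p/2$, and $\Pr(X_f\ge p/4)\ge p/4$.

The density of this distribution relative to the standard normal has second moment $e^{t^2}\le2^{\epsilon r/2}$. By the Cauchy–Schwarz inequality, a standard normal $g$ has $X_f(g)\ge p/4$ with probability at least $16\gamma^22^{-\epsilon r/2}$. We may therefore fix $g$ so that $P_1=\{f\in P:X_f(g)\ge p/4\}$ satisfies

$$
|P_1|\ge16\gamma^22^{-\epsilon r/2}|P|>0. \tag{4}
$$

Then $|Y_g|\ge pN/8=2\gamma N$, and each $f\in P_1$ disagrees on at most a fraction $\alpha$ of $Y_g$.

Sample $8r$ elements of $Y_g$ independently and uniformly. Let $Y'$ contain those $y\in Y_g$ for which $a_y$ lies in the span of the sampled vectors. Among any $8r+1$ vectors in $\mathbb R^r$, at most $r$ lie outside the span of the others. By symmetry, the expected fraction of $Y_g$ outside $Y'$ is less than $1/8$. So $|Y'|\ge\gamma N$ with probability at least $3/4$. Each $f\in P_1$ disagrees on at most a fraction $2\alpha$ of the sample with probability at least $1/2$.

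Consequently, some sample has $|Y'|\ge\gamma N$ and meets the latter condition for at least a quarter of $P_1$. These vectors have at most $2^{8r\operatorname{ent}(2\alpha)}\le2^{\epsilon r/2}$ restrictions to the sample, and such a restriction determines the restriction to $Y'$. The vectors of $U$ with a given restriction to $Y'$ form an affine space of dimension $k$, which contains at most $2^k$ members of $P$. Hence $|P_1|\le4\cdot2^{\epsilon r/2+k}$, and (4) completes the proof. □

Call a graph on $V\subseteq[n]$ *$\eta$-sparse* if, for every $H$, its subgraph induced on $V\cap[H]$ has maximum degree at most $\eta H$. We reduce to such graphs by the branching idea of Kleitman and Winston (1982).

**Lemma 10** *Let $\eta>0$. The independent sets of a graph $G$ on $V\subseteq[n]$ can be partitioned into at most $(n+1)^{\Lambda(V)/\eta}$ classes of the form $\{S_0\cup S:S\text{ independent in }G[V']\}$, where $S_0\cap V'=\emptyset$ and $G[V']$ is $\eta$-sparse.*

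*Proof* While some remaining vertex $v\le H$ has more than $\eta H$ remaining neighbors in $[H]$, branch on $v$. Either delete $v$, or put $v$ into $S_0$ and delete it together with its neighbors. The second choice decreases $\Lambda$ by more than $\eta$, so $|S_0|\le\Lambda(V)/\eta$. Different leaves of the branching have different sets $S_0$. □

### 4.2 Families with short descriptions

Regard a nonempty list $X=(x^1,\dots,x^N)$ of vectors in $\{0,1\}^n$ as the rows of a matrix. Let $U_h\subseteq\mathbb R^N$ be spanned by the all-ones vector and the columns with index at least $h$. Put $d_h(X)=\dim U_h-1$. This is the affine dimension of the rows projected onto the positions $\ge h$, and it is zero for $h>n$. Call $h$ a *pivot* if $d_h>d_{h+1}$. With $T$ the set of pivots, define

$$
\Phi(X)=\sum_{h\ge1}d_h(X)=\sum_{h\in T}h.
$$

The same definitions apply to families. The value $\Phi(X)$ depends only on the affine hull of $X$ and is at most $n^2$. The all-ones vector and the pivot columns form a basis of $U_1$. Hence $X$ spans $T$, has at most $2^{|T|}$ distinct rows, and satisfies $\Phi(X)\ge|T|^2/2$.

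For a nonempty sublist $X'$, the difference $d_h(X)-d_h(X')$ is the dimension of the subspace of $U_h$ that vanishes on $X'$. It is nonnegative and nonincreasing in $h$, so

$$
\Phi(X)-\Phi(X')\ge h\,\big(d_h(X)-d_h(X')\big)\qquad\text{for every }h. \tag{5}
$$

A *pattern of order $\Phi$* is a pair $(\mathcal F,T)$, where $T$ is a nonempty set of positive integers with sum $\Phi$ and $\mathcal F$ is a family of subsets of $[\max T]$. The following lemma does not involve weights.

**Lemma 11** *For each $\epsilon\in(0,1)$ there are constants $\eta>0$, $C$ and $n_0$, and for each $\Phi$ a collection $\mathcal C_\Phi$ of at most $\Phi^22^{8\epsilon\Phi}$ patterns of order $\Phi$, with the following property. Let $n\ge n_0$, let $G$ be an $\eta$-sparse graph on $V\subseteq[n]$, and let $F$ be a family of at least $n^{C\Lambda(V)}$ independent sets of $G$. Then there are $\Phi\ge\frac12\log^2n$, a pattern $(\mathcal F,T)\in\mathcal C_\Phi$ with $T\subseteq V$, and a set $S^*$ of vertices above $\max T$ such that*

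*(i) $S\cup S^*$ is an independent set of $G$ for every $S\in\mathcal F$;*

*(ii) the sets $S\in\mathcal F$ with $S\cup S^*\in F$ span $T$.*

*Proof* Take $\gamma$ from Lemma 9 and set

$$
\kappa=\lceil3/\gamma\rceil,\qquad\beta=5^{-\kappa},\qquad\epsilon'=\frac{\epsilon}{2\log(1/\gamma)}\le\frac\epsilon2,\qquad\xi=\frac\epsilon{15}.
$$

Choose $i_0$ with $2^{i_0}\ge e\kappa/\xi$, then $i_1$ with $\sum_{i=i_0}^{i_1}\xi/i>1$, and then $\eta\in(0,\frac12)$ with $5\cdot4^{i_1}\operatorname{ent}(\eta)\le\epsilon$. Write $\Lambda=\Lambda(V)$ and $K=\lceil\Lambda\ln(1/\beta)/\epsilon'\rceil$. Choose $C$, depending only on $\epsilon$, so that $2K+1\le C\Lambda$. We construct a pattern from $G$ and $F$, and then count the patterns that can result.

*Step 1: an extremal subfamily.* Among subfamilies of $F$ with at least two members, let $F_0$ maximize $|F_0|/\Phi(F_0)^K$. Let $T$ be its set of pivots and $\Phi=\Phi(F_0)$. Comparison with $F$ gives $|F_0|\ge n$. Therefore $|T|\ge\log n$ and $\Phi\ge\frac12\log^2n$. In particular, $\Phi$ is as large as we wish if $n_0$ is large.

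Call a nonempty family or list $X'$ *deficient* if $\Phi(X')\le(1-\epsilon'/\Lambda)\Phi$. Every deficient subfamily of $F_0$ has at most $\beta|F_0|$ members. For subfamilies with two or more members this follows from maximality, because $(1-\epsilon'/\Lambda)^K\le\beta$. For singletons it holds once $n\ge1/\beta$.

*Step 2: a short list.* Put $R=\lceil2\sqrt\Phi\rceil$ and $N=\kappa R$. Then $|T|+1\le R$ and $4\Phi\le R^2\le5\Phi$. Form a list $X=(x^1,\dots,x^N)$ of members of $F_0$ as follows. Its first $R$ entries include an affine basis of $F_0$, and its other entries are independent and uniform. Then $X$ has pivot set $T$.

Suppose a sublist with at least $\gamma N\ge3R$ entries is deficient. Choose at most $R$ of its entries that generate its affine hull. At least $R$ further random entries lie in this hull, and by Step 1 the hull contains at most a fraction $\beta$ of $F_0$. A union bound over the two index sets bounds the probability of this event by $4^N\beta^R<1$. We may thus fix $X$ with no such sublist. By (5),

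$$
d_h(X)-d_h(X')\le\frac{\epsilon'\Phi}{\Lambda h}\qquad\text{whenever }X'\text{ has at least }\gamma N\text{ entries}. \tag{6}
$$

From now on, $d_h$ and $U_h$ refer to $X$.

*Step 3: few possible columns.* Let $M=\max T$. All rows of $X$ have the same part $S^*$ above $M$. At least half of them agree at position $M$, so (6) with $h=M$ gives $M\le\epsilon'\Phi$.

Let $b_h$ be the number of 0-1 vectors in $U_h$. For $h\le M$ we have $\dim U_h\le2d_h$. Lemma 9 and (6) give

$$
\sum_{h\in V\cap[M]}\log b_h\ \le\ 2M\log\frac1\gamma+2\epsilon\sum_hd_h+\frac{\epsilon'\Phi}{\Lambda}\sum_{h\in V}\frac1h\ \le\ 4\epsilon\Phi. \tag{7}
$$

*Step 4: a cut position.* We will record the rows of $X$ above a position $H$, and the graph below it. Since $d_h$ is nonincreasing,

$$
\sum_{i\ge1}2^{i-1}R\,d_{2^iR}\le\Phi\le R^2/4.
$$

By the choice of $i_1$, some $i\in\{i_0,\dots,i_1\}$ has $d_{2^iR}\le\delta R/2$, where $\delta=\xi/(i2^i)$. Put $H=\min\{2^iR,M\}$. Let $d=d_{H+1}$, the number of pivots above $H$. For large $\Phi$ we have $d+1\le\delta R$, and hence

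$$
Nd\le\kappa\delta R^2\le\xi R^2\le\epsilon\Phi. \tag{8}
$$

The number $B$ of subsets of $[N]$ with at most $d+1$ elements is at most $(e\kappa/\delta)^{\delta R}$. As $e\kappa/\delta\le2^{3i}$,

$$
H\log B\le2^iR\cdot\delta R\cdot3i=3\xi R^2\le\epsilon\Phi. \tag{9}
$$

*Step 5: the pattern.* Let $\bar x^r$ be the part of $x^r$ in positions $H+1,\dots,M$. For $v\in V\cap[H]$, let $I_v$ be the set of $r\in[N]$ for which $\bar x^r\cup S^*$ contains no neighbor of $v$. Define

$$
\mathcal F=\{Z\cup\bar x^r:\ r\in[N],\ Z\subseteq V\cap[H]\text{ independent in }G,\ r\in I_v\text{ for all }v\in Z\}.
$$

Property (i) holds by construction. Each $x^r$ equals $S\cup S^*$ for some $S\in\mathcal F$, and $X$ spans $T$. This gives (ii).

*Step 6: counting.* Let $\mathcal C_\Phi$ contain all patterns of order $\Phi$ that arise in this way, over all $n\ge n_0$, $G$ and $F$. The order determines $N$, and the pattern is determined by the following four pieces of data.

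(a) *The numbers $M,H$ and the sets $T$, $V\cap[M]$.* There are at most $\Phi^24^M\le\Phi^22^{\epsilon\Phi}$ possibilities.

(b) *The list $\bar x^1,\dots,\bar x^N$.* Reveal its columns from $M$ down to $H+1$. A pivot column has at most $2^N$ choices, and a column outside $V$ is zero. Any other column $h$ is one of the $b_h$ 0-1 vectors in $U_h=U_{h+1}$, a space determined by the columns already revealed. By (7) and (8), the product of the numbers of choices is at most $2^{5\epsilon\Phi}$ for every list that arises. Making each choice uniformly at random therefore produces each such list with probability at least $2^{-5\epsilon\Phi}$. So there are at most $2^{5\epsilon\Phi}$ of them.

(c) *The graph induced on $V\cap[H]$.* By sparsity and $H^2\le5\cdot4^{i_1}\Phi$, there are at most $2^{\operatorname{ent}(\eta)H^2}\le2^{\epsilon\Phi}$ possibilities.

(d) *The sets $I_v$.* If $I_v$ is nonempty, it consists of those $r$ for which $\bar x^r$ vanishes at the neighbors of $v$. It thus contains every $r$ for which $\bar x^r$ lies in the affine hull of $\{\bar x^{r'}:r'\in I_v\}$. This hull is generated by at most $d+1$ rows. Given (b), each $I_v$ is therefore specified by a subset of $[N]$ with at most $d+1$ elements. By (9) there are at most $B^H\le2^{\epsilon\Phi}$ possibilities in all.

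The product of the four bounds is $\Phi^22^{8\epsilon\Phi}$. □

### 4.3 The running time

*Proof of Theorem 7* Apply Lemma 11 with $\epsilon=\min\{1,\log\rho\}/20$, so that $2^{8\epsilon\Phi}\le\rho^{2\Phi/5}$. Consider the patterns $(\mathcal F,T)\in\mathcal C_\Phi$ with $\Phi\ge\frac12\log^2n$ and $T\subseteq[m]$. Each has $|T|\le\sqrt{2\Phi}$. By Lemma 8, the probability that the near-optimal members of $\mathcal F$ span $T$ for at least one of them is at most

$$
\sum_{\Phi\ge\frac12\log^2n}\Phi^2\,(68A\Phi)^{\sqrt{2\Phi}}\,\rho^{-3\Phi/5}.
$$

This is at most $n^{-3}$ for large $n$. Assume the event does not occur.

Suppose an $\eta$-sparse graph on $V'\subseteq[m]$ has at least $n^{C\Lambda(V')}$ near-optimal independent sets. Apply Lemma 11 to the family $F$ of these sets. By (i), each $S\in\mathcal F$ with $S\cup S^*\in F$ is near-optimal in $\mathcal F$. By (ii) these sets span $T$, a contradiction.

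For an arbitrary graph $G$ on $V$, use the partition of Lemma 10. If $S_0\cup S$ is near-optimal in $G$, then $S$ is near-optimal in the sparse graph $G[V']$ of its class. Since $\Lambda(V')\le\Lambda(V)$, the graph $G$ has at most $(n+1)^{\Lambda(V)/\eta}\,n^{C\Lambda(V)}$ near-optimal independent sets. □

**Theorem 12** *Let $\rho>1$ and $\sigma>0$. With probability one, a random $w$ is such that the quadratic threshold algorithm with Algorithm 1 solves every instance of QBKP$(w)$ in $n^{O(\log n)}$ time. If $\rho>2$, the time is $n^{O(1)}$.*

*Proof* For each $j\le n$, apply Theorem 7 to the shifted weights of Sect. 3.1. For large $n$, with probability at least $1-n^{-2}$, all lists for all graphs have size $n^{O(\log n)}$. When $\rho>2$, Lemma 6 gives $n^{O(1)}$ instead. By the Borel–Cantelli lemma, almost surely only finitely many $n$ are exceptional. □

**Corollary 13** *Let $1<\rho<2$ and assume the non-uniform ETH. With probability one, a random $w$ is such that QBKP$(w)$ is solvable in $n^{O(\log n)}$ time but not in $n^{o(\log n)}$ time. In particular, it is neither polynomially solvable nor NP-hard.*

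*Proof* Combine Theorems 4 and 12. NP-hardness would give a quasi-polynomial algorithm for 3-SAT. □

## 5 Variations

The proof of Theorem 12 does not need uniform distributions. It applies to any independent positive integer weights with $w_j=O(\rho^j)$ and $\max_t\Pr(w_j=t)=O(\rho^{-j})$.

All our bounds also hold for the maxmin problem QBKP1 of Zhang and Punnen (2011), by reversing the order of the costs. They hold as well for the maximum weight independent set problem on graphs with vertex sets contained in $[n]$, where vertex $j$ has weight $w_j$.

Finally, Theorem 7 gives a polynomial bound for identically distributed weights.

**Corollary 14** *Fix $\delta>0$, and let $w_1,\dots,w_n$ be independent and uniform on $\{1,\dots,\lceil2^{\delta n}\rceil\}$. With probability $1-O(n^{-3})$, every graph on $[n]$ has at most $n^{C_\delta}$ maximum weight independent sets, where $C_\delta$ depends only on $\delta$.*

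*Proof* Relabel the vertices as $V=\{n+1,\dots,2n\}$, and give positions $1,\dots,n$ independent dummy weights with the same distribution. Then (2) holds with $m=2n$, $A=\Delta=1$ and $\rho=2^{\delta/2}$. Since $\Lambda(V)\le2$, Theorem 7 with $2n$ in place of $n$ gives the result. □

For $\delta<1$ the restriction to independent sets of a graph matters. Every such weight vector gives the same weight to $\Omega(2^{(1-\delta)n}/n)$ subsets, so the statement is false for arbitrary set families.

## 6 Conclusions

Exponentially growing weights with base $1<\rho<2$ can make QBKP NP-hard, but almost all such weights admit a quasi-polynomial algorithm for every cost matrix. Under the non-uniform ETH, the exponent $O(\log n)$ cannot be improved. For $\rho>2$ the same algorithm is almost surely polynomial. The constants in our analysis are very large, and we make no claim about practical running times.

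Three questions remain. At $\rho=2$ we have only the upper bound $n^{O(\log n)}$. The reduction in Theorem 4 uses solutions of subset sum problems as advice, and we do not know whether the uniform ETH suffices. It would also be interesting to decide whether the explicit weights $w_j=\lceil(3/2)^j\rceil$ behave like random ones.
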